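# Approximability of Irrevocable Project Crashing under a Fixed Number of Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the crashing of an activity network that may suffer up to $K$ disruptions of random timing and magnitude, described by an explicit scenario tree. The duration of an activity, and the money spent on it, are fixed when it starts. Let $N$ count the activities and scenarios, and let $L$ be the depth of the network. For every fixed $K$, we give a randomized polynomial-time algorithm whose policy has expected span at most $\rho$ times the optimum and expected spending at most $\rho$ times the budget, where $\rho=L^{K+1}2^{O(\sqrt{\log N})}$.

We also prove three lower bounds for two disruptions, assuming that for some $\gamma>0$ satisfiability cannot be decided in randomized time $2^{n^\gamma}$. The exponent $1/2$ on $\log N$ cannot be lowered, even for parallel chains of three activities. A polynomial dependence on $L$ cannot be avoided. Finally, if the enlarged budget must hold in every scenario, then even the ratio $2^{(\log N)^{1-\varepsilon}}$ is unattainable at depth four.

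## 1 Introduction

Crashing shortens the activities of a project by spending money on them. With known durations and continuous effort, the best allocation solves a linear program (Fulkerson 1961, Kelley 1961). With discrete alternatives the problem is NP-hard (De et al. 1997), and its approximability is studied by Skutella (1998), Svensson (2013), and, in terms of network depth, Daboul et al. (2023).

Yang and Morton (2022), building on Salmerón et al. (2009), introduce crashing under a stochastic disruption. This event occurs at a random time and changes the durations of the activities that have not started. They prove NP-hardness, show that deliberate delay can be valuable, and give a branch-and-cut algorithm. Their model allows one disruption, and they close by suggesting the treatment of a small number of disruptions.

Approximation algorithms are known for multistage stochastic covering problems with a fixed number of stages (Swamy and Shmoys 2012, Byrka and Srinivasan 2018). They do not apply here: even one disruption can arrive at many times, and an early commitment can do harm. Recent work on project networks treats interdiction (Wu et al. 2026) and uncertain start-time costs (Rodríguez-Ballesteros et al. 2026). We know of no earlier approximation guarantee for the model of Yang and Morton with several disruptions.

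We show that an unusual ratio governs this model. Fix the number of disruptions at two or more and the depth at four or more, and relax the expected span and the expected spending by a common factor. Then the factor $2^{O(\sqrt{\log N})}$ is attainable in polynomial time. If satisfiability has no randomized subexponential algorithm, the factor $2^{(\log N)^{1/2-\varepsilon}}$ is not. The best ratio is thus larger than every power of $\log N$ and smaller than every power of $N$. The algorithm handles every network at a further loss polynomial in its depth, and its ratio does not depend on the magnitudes of the disruptions.

Several tools are borrowed. The algorithm uses a time-indexed relaxation (Christofides et al. 1987) and quantiles of fractional start times (Phillips et al. 1998). It also uses the second-moment analysis of percolation on trees (Lyons 1992), in a form close to the group Steiner rounding of Garg et al. (2000). The new step is to draw one set of random thresholds that serves all fractional schedules at once. The lower bounds start from results of Khot and Saket (2016) and Raz (1998). Recursive composition has earlier given hardness for group Steiner trees (Halperin and Krauthgamer 2003) and a $2^{\Omega(\sqrt{\log n})}$ bound for disjoint paths (Chuzhoy et al. 2017).

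Section 2 presents the model. Section 3 proves the lower bounds (Theorem 5). Section 4 develops the algorithm (Theorem 9), and Section 5 concludes. Logarithms are to base two.

## 2 Problem Formulation

Nomenclature:

*Indices and index sets*

| | |
|---|---|
| $I$, $\mathcal A$ | activities and precedence arcs of an acyclic network; |
| $T$ | terminal activity, which follows all others and has zero duration; |
| $\Omega$ | scenarios, forming a tree with root $0$ and height at most $K$; |

*Parameters*

| | |
|---|---|
| $\ell(i)$ | largest number of activities on a path ending at $i$; |
| $L$, $N$ | depth $\ell(T)\ge2$, and total number of activities and scenarios; |
| $H^\omega$ | time of the disruption that leads to $\omega\ne0$ from its parent; |
| $p^\omega$ | probability that exactly the disruptions on the path to $\omega$ occur; |
| $D_i^\omega$ | uncrashed duration of $i$ if it starts in $\omega$; |
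| $B$ | positive crashing budget; |

*Decision variables*

| | |
|---|---|
| $t_i^\omega$ | start of activity $i$ under scenario $\omega$; |
| $m_i^\omega$ | money spent on activity $i$ under scenario $\omega$. |

All data are rational and encoded in binary. Disruption times are nonnegative and increase along each path of the tree. Each activity has crashing options $j$ with cost $b_{ij}$, effectiveness $e_{ij}\in[0,1)$, and upper bound $\bar x_{ij}$. Spending $m\ge0$ gives the duration

$$D_i^\omega(m)=D_i^\omega\min\Big\{1-\sum_j e_{ij}x_{j}\;:\;\sum_j b_{ij}x_{j}\le m,\ \sum_jx_{j}\le1,\ 0\le x_{j}\le\bar x_{ij}\Big\}.$$

This function is convex and nonincreasing. We assume $D_i^\omega>0$ for $i\ne T$.

To resolve ties, we split each time $t\ge0$ into two *moments*, $t^-$ and $t^+$. A disruption at time $t$ falls between them. In arithmetic, a moment stands for its time. Under scenario $\omega$, an activity *starts in* $\nu$ if $\nu$ is the last scenario on the path to $\omega$ whose disruption precedes the start. It starts in $0$ if there is no such scenario.

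A *policy* assigns moments $t_i^\omega$ and amounts $m_i^\omega\ge0$ subject to two conditions:

- *Precedence.* If $(i,k)\in\mathcal A$ and $i$ starts in $\nu$ under $\omega$, then $t_k^\omega\ge t_i^\omega+D_i^\nu(m_i^\omega)$.
- *Non-anticipativity.* If $\omega'$ is a child of $\omega$, and $t_i^\omega$ or $t_i^{\omega'}$ precedes the disruption of $\omega'$, then $(t_i^\omega,m_i^\omega)=(t_i^{\omega'},m_i^{\omega'})$.

The crashing problem is

$$z^*=\min\Big\{\sum_{\omega\in\Omega}p^\omega t_T^\omega\;:\;(t,m)\text{ is a policy},\ \sum_{i\in I} m_i^\omega\le B\ \ \forall\omega\in\Omega\Big\}.\tag{1}$$

For $K=1$ this is model (2) of Yang and Morton (2022), under their tie-breaking hypothesis (24). As in their experiments, durations are positive and depend on the activity rather than the arc.

**Definition 1.** *A policy is* $\rho$-approximate *if its expected span is at most $\rho z^*$ and its expected spending, $\sum_\omega p^\omega\sum_i m_i^\omega$, is at most $\rho B$. It is* strictly $\rho$-approximate *if it also spends at most $\rho B$ in every scenario.*

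**Example 1.** Consider a chain of three activities. The first takes 10 time units and can be crashed to 5. A possible disruption at time 4 lengthens the second to 8. It is followed at time 20 by another disruption, which makes the third very long.

This penalty is avoided if the first activity starts by time 2. It is also avoided by waiting until time 4 and crashing only if the disruption occurs. It is incurred if the first activity starts uncrashed in between. Two disruptions can therefore penalize a *window* of start times. □

## 3 Hardness of Approximation

We use the following hypothesis:

$$\text{For some }\gamma_0>0,\text{ SAT on formulas of length }n\text{ has no bounded-error randomized algorithm with time }2^{n^{\gamma_0}}.\tag{2}$$

We first embed a combinatorial problem in model (1), and then construct hard instances of that problem.

### 3.1 Forbidden Windows

**Definition 2.** *An instance of the* window problem *has a set $J$ of jobs and a nonempty set $X$ of items. Each job and item has a stage $\sigma\in\{0,\dots,S-1\}$.*

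- *Each job $j$ must receive a position $s_j\in\{1,\dots,W\}$. There may be constraints $s_{j'}\ge s_j+c$, where $\sigma(j')=\sigma(j)+1$ and $c$ is an integer with $|c|\le W$. We assume they are feasible.*
- *Each item $x$ has a positive integer weight $w_x$ and an end position $h_x$. For some jobs $j$ of its stage, it has a window of positions $[l_{xj},h_x]$. The item is* hit *if one of these jobs lies in its window.*

*The cost of a placement is the total weight of the hit items, and $\mathrm{OPT}$ is the least cost. When $S=1$ and $W\ge|J|$, we write $\mathrm{OPT}_k$ for the least cost with at most $k$ jobs per position.*

**Lemma 1.** *Take a window instance and a positive integer $\rho$. In time polynomial in $\rho$, $S$, $W$, and the input length, we can construct a number $Z>0$ and an instance of (1) with $K=2$, $L\le2S+2$, and disruptions that only lengthen activities. We can arrange either of the following:*

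*(a) $z^*\le2Z(1+\mathrm{OPT})$, and every policy with expected spending at most $\rho B$ has expected span at least $Z\cdot\mathrm{OPT}$.*

*(b) Given $S=1$ and $1\le k\le|J|\le W$, we have $z^*\le2Z(1+\mathrm{OPT}_k)$, and every policy that spends at most $\rho B$ in all scenarios has expected span at least $Z\cdot\mathrm{OPT}_{4\rho k}$.*

*Proof of Lemma 1.* We begin with (a). Let $w(X)$ be the total weight, and set

$$\Lambda=S+3,\quad D=2\Lambda W+4,\quad P=2D,\quad Z=SP,\quad Y=|X|+S,\quad \Gamma=4ZY,\quad B=|J|.$$

The network has $M=2\rho BD$ copies that share only $T$. Each copy contains the following activities.

- Each job is an activity of duration $D$, with one crashing option having $b=\bar x=1$ and $e=1/2$. No other activity can be crashed.
- A job of stage $\sigma\ge1$ has a predecessor of duration $\sigma P$.
- A constraint $s_{j'}\ge s_j+c$ is an activity of duration $D+\Lambda c+1$ between $j$ and $j'$.
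- Each job is followed by its own *buffer*, then its own *alarm*, and then $T$. Buffers and alarms have duration 1.

The depth is at most $2S+2$. The root has probability $1/2$. Each copy has $Y$ leaf scenarios, each of probability $1/(2MY)$, which affect only that copy.

- For each stage $\sigma$, one disruption at time $\sigma P+\Lambda W$ raises the durations of the jobs of that stage to $2\Gamma w(X)$.
- For each item $x$ of stage $\sigma$, a first disruption occurs at time $\sigma P+\Lambda h_x$. For each job $j$ with a window for $x$, it raises the buffer's duration to $Z-F_{xj}$, where
$$F_{xj}=\sigma P+\Lambda(l_{xj}-1)+D-1.$$
A second disruption surely follows at time $Z$ and raises the durations of the alarms to $\Gamma w_x$.

*Upper bound on $z^*$.* Take an optimal placement. In every scenario, start job $j$ of stage $\sigma$ at time $\sigma P+\Lambda(s_j-1)+\sigma+1$, which is at most $\sigma P+\Lambda s_j-3$. Start all other activities as early as possible. The constraints on positions imply precedence. Spend nothing until the first disruption of an item occurs. Then fully crash the unstarted jobs of the affected copy, at cost at most $B$.

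The stage disruptions affect nothing, because their jobs have already started. Consider the scenario of an item $x$ that is not hit, and a job $j$ with a window for $x$. If $s_j<l_{xj}$, the job finishes before $F_{xj}$. If $s_j>h_x$, it is crashed and finishes by $\sigma P+\Lambda W+D/2<F_{xj}$. Hence all alarms start before $Z$.

The span is therefore at most $2Z+\Gamma w_x$ in the scenario of a hit item $x$, and at most $2Z$ otherwise. This gives $z^*\le2Z+\Gamma\,\mathrm{OPT}/(2Y)=2Z(1+\mathrm{OPT})$.

*Lower bound.* A policy with expected spending at most $\rho B$ spends at most $2\rho B$ at the root. Call a copy *clean* if each of its jobs receives less than $2/D$ at the root, and so lasts more than $D-1$. At least $M/2$ copies are clean. We claim that the spans in the $Y$ leaf scenarios of a clean copy sum to at least $\Gamma\,\mathrm{OPT}$. The expected span is then at least $\Gamma\,\mathrm{OPT}/(4Y)=Z\cdot\mathrm{OPT}$.

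If the root plan starts some job after its stage disruption, that scenario has span at least $\Gamma w(X)$, and the claim holds. Otherwise, for a job $j$ of stage $\sigma$, let $s_j$ be the least $s\ge1$ such that $t_j^0$ is no later than $(\sigma P+\Lambda s)^-$. Then $s_j\le W$ and

$$\sigma P+\Lambda(s_j-1)\le t_j^0\le\sigma P+\Lambda s_j.$$

A constraint activity forces $t_{j'}^0>t_j^0+P+\Lambda c$, and hence $s_{j'}\ge s_j+c$. So the placement is feasible.

Suppose job $j$ hits item $x$. It starts before the first disruption of $x$, so it keeps its root plan and finishes after $F_{xj}$. Its buffer starts after that disruption and finishes after $Z$. Its alarm therefore lasts $\Gamma w_x$. Summing over the hit items proves the claim.

*Part (b).* Give each job a second buffer and alarm, in parallel with the first pair. For each position $h$, add the scenario of an extra item with weight $2w(X)$ and window $[h,h]$ for every job. The extra items act only on the second pairs, and the original items only on the first pairs. A second alarm has one crashing option, with cost $|J|$, upper bound 1, and effectiveness $1-1/(2\Gamma w(X))$. Use $Y=|X|+1+W$ and $B=(k+1)|J|$ in defining $\Gamma$, $M$, and the probabilities.

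If each position holds at most $k$ jobs, then at most $k$ second alarms are lengthened in any scenario. The budget allows us to crash them all to duration 1, so the upper bound holds as before.

For the lower bound, suppose a clean copy places more than $4\rho k\ge2\rho(k+1)$ jobs at position $h$. In the extra scenario for $h$, some lengthened alarm receives less than $|J|/2$, so the span is at least $\Gamma w(X)$. If no position is so full, the placement costs at least $\mathrm{OPT}_{4\rho k}$. In both cases the claim holds with $\mathrm{OPT}_{4\rho k}$. □

By part (a), for any $A\ge1$,

$$\text{a }\rho\text{-approximate policy distinguishes }\ \mathrm{OPT}\le A\ \text{ from }\ \mathrm{OPT}>4\rho A.\tag{3}$$

By part (b), a strictly $\rho$-approximate policy likewise distinguishes $\mathrm{OPT}_k\le A$ from $\mathrm{OPT}_{4\rho k}>4\rho A$.

### 3.2 Instances with One Stage

We start from the problem of choosing $k$ edges of a hypergraph that cover few vertices; see Chlamtáč et al. (2017). Repeated edges are allowed. We need only the following weak form of the reduction of Khot and Saket (2016), which builds on Khot (2006).

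> For every $\zeta>0$ there are $\xi\in(0,1/2)$ and a reduction, running in time $2^{O(n^\zeta)}$, from a formula of length $n$ to a hypergraph $(V,E)$ and positive integers $k\le|E|$ and $u$. If the formula is satisfiable, some $k$ edges cover at most $u$ vertices. Otherwise, any $(1-2\xi)k$ or more edges cover at least $(1+\xi)u$ vertices.

Large gaps are already known for the related densest $k$-subgraph problem; see the 2026 result of Manurangsi reported by the MIT Hardness Group et al. (2026). To obtain explicit parameters, we amplify the gap by an induction in the style of Sauer (1972). Hidden constants in this section may depend on $\zeta$.

**Lemma 2.** *Let $d$ be a positive integer and $C=8^d$. There is a reduction as above, running in time $2^{O(dn^{2\zeta})}$, for which in the unsatisfiable case any $k/C$ or more edges cover at least $Cu$ vertices.*

*Proof of Lemma 2.* Take the vertex set $V^s$. For each $(e_1,\dots,e_t)\in E^t$, form an edge containing all $(v_1,\dots,v_s)$ such that $v_i\in e_{j_i}$ for some indices $j_1<\dots<j_s$. In the satisfiable case, $k^t$ new edges cover at most $u^s$ new vertices.

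In the unsatisfiable case, let $G(t,s)=(|E|/\xi)^s((1-\xi)k)^t$. We show by induction on $t$ that every $R\subseteq E^t$ with $|R|>G(t,s)$ covers at least $((1+\xi)u)^s$ tuples. This is immediate for $s=0$ and vacuous for $t=0$.

For $s,t\ge1$, let $R_e$ contain the tails of the members of $R$ that begin with $e$. If some $|R_e|>G(t-1,s)$, the induction hypothesis applies. Otherwise let $E'=\{e:|R_e|>G(t-1,s-1)\}$. If $|E'|<(1-2\xi)k$, then

$$|R|\le(1-2\xi)k\,G(t-1,s)+|E|\,G(t-1,s-1)\le G(t,s),$$

a contradiction. So $E'$ covers at least $(1+\xi)u$ vertices. Each of them is the first coordinate of at least $((1+\xi)u)^{s-1}$ covered tuples, which completes the induction.

Choose $s=O(d)$ with $(1+\xi)^s\ge C$, and then $t=O(dn^\zeta)$ with $G(t,s)<k^t/C$. The new parameters are $k^t$ and $u^s$. □

The next construction has $d$ levels and two types of job at each level. In the satisfiable case, both types can share positions. In the unsatisfiable case they are forced apart, which costs a factor of two per level.

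**Lemma 3.** *In time $2^{O(d^2n^{2\zeta})}$ we can construct a window instance with $S=1$ and a number $A\ge1$ with the following property. If the formula is satisfiable, then $\mathrm{OPT}\le O(d^3n^{2\zeta})(4/3)^dA$. Otherwise, $\mathrm{OPT}\ge2^dA$.*

*Proof of Lemma 3.* Take $(V,E)$, $k$, and $u$ from Lemma 2. Choose a prime $q$ between $2|E|$ and $4|E|$, and regard $E$ as a subset of $\mathbb F_q$. Set

$$r=\lfloor q/(2k)\rfloor,\qquad \eta=rk/q\in[1/4,1/2],\qquad A=uq^d.$$

A *pattern* consists of a type in $\{0,1\}$, an index $a^*\in[r]=\{1,\dots,r\}$, and elements $\alpha,\beta\in\mathbb F_q$. A pattern of type 0 *allows* the pairs $(a,\alpha+\beta a)$, $a\in[r]$. A pattern of type 1 allows the pairs $(a^*,\alpha+\beta a)$, $a\in[r]$. Within each type, a fixed pair in $[r]\times\mathbb F_q$ is allowed by at most a $1/q$ fraction of the patterns.

The jobs are the $d$-tuples of patterns, and we identify $J$ arbitrarily with a cyclic group. Form a tree whose root has one subtree for each $y\in J$. In each subtree, the nodes are the prefixes of the sequences $(a_1,e_1,\dots,a_d,e_d)\in([r]\times\mathbb F_q)^d$. A node ending in $a_i$ is a *gate of level $i$*. In subtree $y$, job $j$ uses the patterns $(\pi_1,\dots,\pi_d)=j+y$. A leaf is *legal* for the job if, for every $i$, we have $e_i\in E$ and $\pi_i$ allows $(a_i,e_i)$.

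The positions are the leaves in depth-first order. Each item belongs to a node. For the jobs to which it applies, its window is the interval of leaves below that node. With $w_i=k(rk)^{d-i}$, the items are as follows.

- Each leaf has an item of weight $u$ that applies to all jobs. It also has an item of weight $2^dA$ that applies to the jobs for which it is illegal.
- Each gate of level $i$ has an item of weight $uw_i$ that applies to all jobs.
- Each gate of level $i$ has, for each $v\in V$, an item of weight $w_i$. This applies to a job if its pattern $\pi_i$ has type 0 and $\alpha+\beta a_i$ is an edge containing $v$.

The instance has size $q^{O(d)}|V|^{O(1)}$, as required.

*Satisfiable case.* Let $E^*$ consist of $k$ edges that cover at most $u$ vertices. Use only legal leaves with all $e_i\in E^*$. One subtree then costs at most

$$u(rk)^d+\sum_{i=1}^d r(rk)^{i-1}\cdot2uw_i=(2d+1)\eta^dA.$$

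For a random pattern, the values $\alpha+\beta a$ are uniform and pairwise independent. The pattern therefore allows a pair in $[r]\times E^*$ with probability at least $\eta-\eta^2/2\ge3\eta/4$. So each job can be placed in a random subtree with probability at least $(3\eta/4)^d$. By a union bound, some $O((3\eta/4)^{-d}\log|J|)$ subtrees accommodate all jobs. Since $\log|J|=O(d^2n^{2\zeta})$, the stated bound follows.

*Unsatisfiable case.* We may assume all jobs are at legal leaves. Fix one subtree, and measure sets of jobs as fractions of $J$.

Call a gate of level $i$ *busy* if the jobs below it whose $\pi_i$ has type 0 use at least $k/C$ distinct edges $e_i$. The hit items at a busy gate weigh at least $Cuw_i$. At any other gate with a job below it, they weigh at least $uw_i$.

A job below a gate of level $i$ is *exceptional* there if either the gate is busy and $\pi_i$ has type 1, or the gate is not busy and $\pi_i$ has type 0. At a busy gate, an exceptional job must have $a^*=a_i$. Such jobs have measure at most $q^{-(i-1)}/r\le4kq^{-i}$. At any other gate, the exceptional jobs use fewer than $k/C$ children and have measure at most $(k/C)q^{-i}$. In both cases, their measure is at most the cost at the gate times

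$$\frac{4kq^{-i}}{Cuw_i}\le\frac{4^d}{CA}=\frac1{2^dA},$$

where we used $w_i\ge k(q/4)^{d-i}$.

Now consider the jobs at a given leaf that are exceptional nowhere. The gates above the leaf determine all $d$ of their types. They thus have measure at most $(2q)^{-d}=u/(2^dA)$, while a used leaf costs $u$.

Hence the measure of the jobs in a subtree is at most its cost divided by $2^dA$. Summing over the subtrees gives $\mathrm{OPT}\ge2^dA$. □

### 3.3 Instances with Many Stages

We use label cover in the following form (Arora et al. 1998, Raz 1998). There is a constant $c_0>0$ such that, for $Q=7^r$, a formula of length $n$ reduces in time $n^{O(r)}$ to a bipartite graph with a map $\pi_f:[Q]\to[Q]$ on each edge $f=(v,v')$. Labels $a$ at $v$ and $a'$ at $v'$ satisfy $f$ if $a'=\pi_f(a)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $Q^{-c_0}$ fraction of them.

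**Lemma 4.** *In time $n^{O(r)}$ we can construct a window instance with $S=4Q+1$ and a number $A\ge1$ with the following property. If the formula is satisfiable, then $\mathrm{OPT}\le A$. Otherwise, $\mathrm{OPT}\ge Q^{c_0/2}A/8$.*

*Proof of Lemma 4.* Discard isolated vertices, and let $\mathcal E$ be the edge set. Set $W=2Q-1$ and $A=4Q|\mathcal E|$. Each edge $f$ has *hub* jobs $(f,h)$ at stages $2h$, for $h=0,\dots,2Q$. For each round $h=1,\dots,2Q$ and label $a$, it has a *test* job $(f,h,a)$ at stage $2h-1$, with constraints

$$s_{f,h,a}\ge s_{f,h-1}+(Q-a),\qquad s_{f,h}\ge s_{f,h,a}-(Q-a).$$

For each round $h$, vertex $v$, and label $a$, there is an item $(h,v,a)$ at stage $2h-1$ whose weight is the degree of $v$. For $f=(v,v')$, the test $(f,h,a)$ has the window $[Q,Q]$ for the items $(h,v,a)$ and $(h,v',\pi_f(a))$.

Given a labeling, put all hubs of $f$ at the label $a^*$ of $v$, and put test $a$ at $a^*+Q-a$. This placement is feasible. It costs $A$ if the labeling satisfies all edges.

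Conversely, take a placement of cost $\lambda A$. The hub positions of an edge are nondecreasing in $h$. The tests with $a=1$ force all but the last to be at most $Q$. So in at least $Q$ rounds, the two adjacent hubs share a position $a\le Q$. In each such round, test $a$ lies at $Q$ and hits the items of two labels that satisfy the edge.

We finish with the usual decoding of label sets (Kortsarz 2001). Averaged over pairs of a round and an edge, the number of hit items at the two ends is $2\lambda$. It exceeds $8\lambda$ for at most a quarter of the pairs. So at least a quarter of the pairs have both satisfying labels and at most $8\lambda$ hit items.

Choose a random round, and give each vertex a random label among those hit in that round, if any. The expected fraction of satisfied edges is at least $1/(64\lambda^2)$. In the unsatisfiable case this implies $\lambda\ge Q^{c_0/2}/8$. □

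**Theorem 5.** *Assume hypothesis (2). There is a constant $c>0$ such that, for every $\varepsilon\in(0,1/2)$, no randomized polynomial-time algorithm finds any of the following, even when $K=2$ and disruptions only lengthen activities:*

*(a) a $2^{(\log N)^{1/2-\varepsilon}}$-approximate policy, for parallel chains of three activities followed by $T$;*

*(b) an $L^c\,2^{(\log N)^{1-\varepsilon}}$-approximate policy, for general networks;*

*(c) a strictly $2^{(\log N)^{1-\varepsilon}}$-approximate policy, for networks with $L=4$.*

*Proof of Theorem 5.* Let $\gamma=\gamma_0/5$, $\zeta=\varepsilon\gamma/2$, and $d=\lceil n^\gamma\rceil$, and let $n$ be large. Each construction below takes time $2^{O(n^{4\gamma})}$. It therefore suffices to show that the stated policy decides satisfiability.

(a) Apply Lemma 1(a) to the instance of Lemma 3, with $\rho=\lfloor2^{d/2}\rfloor$. Since $S=1$, the network consists of chains of a job, a buffer, and an alarm. The gap in Lemma 3 exceeds $4\rho$ because $3/2>\sqrt2$. Moreover, $\log N=O(n^{2\gamma+2\zeta})$, so $(\log N)^{1/2-\varepsilon}=o(d)$. The policy is thus $\rho$-approximate, and (3) applies.

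(b) Apply Lemma 1(a) to the instance of Lemma 4, with $r=d$ and $\rho=\lfloor Q^{c_0/2}/40\rfloor$. The gap exceeds $4\rho$. We have $L\le8Q+4$ and $\log N=O(d\log n)$, so $2^{(\log N)^{1-\varepsilon}}=Q^{o(1)}$. With $c=c_0/4$ the policy is $\rho$-approximate, and (3) applies.

(c) Take the hypergraph of Lemma 2, identify $E$ with a cyclic group, and let $\rho=2^d$. Index both jobs and positions by $E$. Position $y$ has an item of weight $u$ that is hit by any job placed there. For each $v\in V$, it also has an item of weight 1, which is hit by a job $j$ placed there if the edge $j+y$ contains $v$.

In the satisfiable case, let $E^*$ consist of $k$ edges covering at most $u$ vertices. Some $O((|E|/k)\log(2|E|))$ translates of $E^*$ cover $E$. Each gives a position with at most $k$ jobs and cost at most $2u$. Thus $\mathrm{OPT}_k=O(dn^{2\zeta})\,u|E|/k$.

In the unsatisfiable case, a used position with fewer than $k/C$ jobs costs at least $u$, and any other used position costs at least $Cu$. Thus $\mathrm{OPT}_{4\rho k}\ge Cu|E|/(4\rho k)$.

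Since $C=\rho^3$, the gap exceeds $4\rho$. Lemma 1(b) gives an instance with $\log N=O(n^{\gamma+2\zeta})$, so $(\log N)^{1-\varepsilon}=o(d)$. The policy is strictly $\rho$-approximate and distinguishes the two cases. □

## 4 A Rounding Algorithm

We now return to general instances of (1), in which disruptions may lengthen or shorten activities. Throughout, $K$ is fixed.

### 4.1 A Finite Relaxation

Moving a start across a disruption can be arbitrarily costly, so times cannot simply be rounded. We use extra money to create the slack needed for a discretization.

**Lemma 6.** *We can compute in polynomial time a set $\mathcal T$ of times with the following property. Some policy has all start times in $\mathcal T$, all amounts in $\{0,B/N,\dots,B\}$, spending at most $3B$ in every scenario, and expected span at most $z^*$.*

*Proof of Lemma 6.* The disruption times divide the moments into cells. Once the cell of each $t_i^\omega$ is fixed, model (1) is a linear program in the start times and crashing variables. So it has an optimal policy of polynomial encoding length.

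Fix a scenario of this policy and omit its superscript. Let $r_i$ be the left end of the cell of $t_i$, and suppose $i$ starts in $\nu(i)$. Define

$$\underline t_k=\max\Big\{r_k,\ \max_{(i,k)\in\mathcal A}\big(\underline t_i+D_i^{\nu(i)}(B)\big)\Big\}.$$

Then $r_k\le\underline t_k\le t_k$. The value $\underline t_k$ is a cell endpoint plus the length of a longest path between two activities.

This path splits into at most $K+1$ segments on which $\nu$ is constant. Every activity lying between the ends of a segment in the precedence order starts in the same $\nu$. The segment is therefore a longest path between its ends under the durations $D^\nu(B)$, and its length is determined by those ends and $\nu$. Hence $\underline t_k$ belongs to a computable set of $N^{O(K)}$ numbers.

For each $i$, choose the least

$$\lambda_i\in\Big[1-\frac{L-\ell(i)+1}{N^2},\ 1-\frac{L-\ell(i)}{N^2}\Big]$$

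for which $\lambda_i(t_i-\underline t_i)$ is zero or an integer power of $1+N^{-2}$. Such a value exists because the ratio of the endpoints is at least $1+N^{-2}$. By the bound on encoding length, only polynomially many powers can occur. So $t_i'=\underline t_i+\lambda_i(t_i-\underline t_i)$ belongs to a computable set $\mathcal T$ of polynomial size.

The new start can be kept in the cell of $t_i$, and $t_i'\le t_i$. For $(i,k)\in\mathcal A$ we have $\lambda_k\ge\lambda_i$, so convexity gives

$$t_k'-t_i'\ge(1-\lambda_i)(\underline t_k-\underline t_i)+\lambda_i(t_k-t_i)\ge D_i^{\nu(i)}\big((1-\lambda_i)B+\lambda_im_i\big).$$

Round the amount on the right up to a multiple of $B/N$. The result is at most $\min\{B,m_i+2B/N\}$, so total spending is at most $3B$.

Finally, if an activity starts before a disruption, so do all its predecessors. The construction then gives it the same values in the parent and child scenarios, which preserves non-anticipativity. □

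A *choice* is a triple $o=(\nu,t,m)$. Here $\nu\in\Omega$, $m\in\{0,B/N,\dots,B\}$, and $t$ is a moment with time in $\mathcal T$ that follows the disruption of $\nu$, if there is one. For activity $i$, the choice has finish time $f_i(o)=t+D_i^\nu(m)$.

Let $O^\omega$ contain the choices for which $\nu$ is on the path to $\omega$ and $t$ precedes all later disruptions on that path. The relaxation is

$$\begin{aligned}
z_{LP}=\min_{y\ge0}\quad&\sum_\omega p^\omega\sum_{o\in O^\omega}t(o)\,y_{To}&&&&\text{(4a)}\\
\text{s.t.}\quad&\sum_{o\in O^\omega}y_{io}=1&&\forall i,\omega&&\text{(4b)}\\
&\sum_{o\in O^\omega:\,f_i(o)\ge\tau}y_{io}\le\sum_{o\in O^\omega:\,t(o)\ge\tau}y_{ko}&&\forall(i,k)\in\mathcal A,\ \omega,\ \tau&&\text{(4c)}\\
&\sum_i\sum_{o\in O^\omega}m(o)\,y_{io}\le3B&&\forall\omega.&&\text{(4d)}
\end{aligned}$$

It suffices to impose (4c) when $\tau$ is a finish time, so the program has polynomial size. The policy of Lemma 6 gives a feasible 0–1 solution, so $z_{LP}\le z^*$.

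Fix an optimal $y$. For each $i$ and $\omega$, it is a probability distribution on $O^\omega$. Let $\bar m_i^\omega$ be the mean amount under this distribution, and let $\bar t^{\,\omega}$ be the mean start time of $T$.

### 4.2 Common Random Thresholds

One late activity can delay the whole project. We therefore need a rounding in which all activities take their risks in the same scenarios, although their fractional schedules may be very different. The next lemma provides this coordination and is the source of the factor $2^{O(\sqrt{\log N})}$.

**Lemma 7.** *There are $\kappa=2^{O(\sqrt{\log N})}$ and a random vector $\theta\in(0,1]^N$, which can be sampled in expected polynomial time, such that:*

*(a) $\mathbb E[1/\theta_u]\le\kappa$ for every $u$;*

*(b) for each probability distribution $\mu$ on $[N]$, with probability at least $1-1/(4N^2)$ some $s\in[N]$ satisfies*

$$\mu(\{s,\dots,u\})\ge\theta_u\qquad\text{for all }u=s,\dots,N.\tag{5}$$

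*Proof of Lemma 7.* Let $g=\max\{2,\lceil\sqrt{\log N}\rceil\}$ and $\Delta=2^g$. Identify $[N]$ with the first $N$ leaves of an ordered complete $\Delta$-ary tree of depth $g$. This tree has polynomial size. We identify each node with the set of leaves below it.

A *profile* is an integer sequence $0=c_0\le c_1\le\dots\le c_g\le g$. There are at most $4^g$ profiles. In one *trial*, choose a profile uniformly and mark the root. For $j=1,\dots,g$, mark each depth-$j$ child of a marked node independently with probability $\Delta^{c_{j-1}-c_j}$. Given the profile, a node of depth $j$ is marked with probability $\Delta^{-c_j}$. If marked, it *bids* $\Delta^{-c_j-1}/(4g)$.

Run $R=\lceil2(g+1)4^g\ln(4N^2)\rceil$ independent trials. Let $\theta_u$ be the minimum of 1 and all bids made by children of ancestors of $u$. There are $g\Delta$ such nodes. In one trial, each contributes an expected reciprocal bid of $4g\Delta$. So (a) holds with $\kappa=1+4g^2\Delta^2R$.

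For (b), call a leaf $s$ *good* if $\mu(s)>\Delta^{-g}/4$ and every node $U$ containing $s$ satisfies

$$\mu(\{s'\in U:s'\ge s\})\ge\mu(U)/(4g).\tag{6}$$

The first condition excludes mass at most $1/4$. Condition (6) excludes mass at most $1/(4g)$ at each of the $g$ internal levels. So the good leaves have mass at least $1/2$.

Let $U_j(s)$ be the depth-$j$ node containing $s$. A good leaf has a unique profile satisfying

$$\Delta^{-c_j-1}<\mu(U_j(s))\le\Delta^{-c_j},\qquad j=0,\dots,g.\tag{7}$$

A trial *succeeds* if it marks a good leaf $s$ that has the chosen profile. Such an $s$ satisfies (5). To see this, take $U=\{s\}$ if $u=s$. If $u>s$, take the child $U$ of their lowest common ancestor that contains $s$. By (6) and (7), $\mu(\{s,\dots,u\})$ exceeds the bid of $U$, which is at least $\theta_u$.

It remains to bound the probability of success. Fix a profile whose set $\mathcal G$ of good leaves has mass $w>0$, and let

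$$\Xi=\Delta^{c_g}\sum_{s\in\mathcal G}\mu(s)\,\mathbf 1[s\text{ is marked}].$$

Then $\mathbb E\,\Xi=w$. Two leaves whose lowest common ancestor has depth $j$ are both marked with probability $\Delta^{c_j-2c_g}$. By (7),

$$\mathbb E\,\Xi^2\le\sum_{s\in\mathcal G}\mu(s)\sum_{j=0}^g\mu(U_j(s))\,\Delta^{c_j}\le(g+1)w.$$

The Cauchy–Schwarz inequality gives $\Pr[\Xi>0]\ge w/(g+1)$. Averaging over profiles, a trial succeeds with probability at least $1/(2(g+1)4^g)$. The choice of $R$ gives (b). □

### 4.3 Constructing the Policy

For each scenario $\omega$, sort the distinct disruption times of its children. The *rank* of a child is the place of its time in this list. The *$\omega$-rank* of a moment is one plus the number of listed times whose disruptions precede it. A moment thus precedes the disruption of a child of rank $u$ exactly when its $\omega$-rank is at most $u$.

For each $i$ and $\omega$, order $O^\omega$ from the latest moment to the earliest. In this order, assign to the choices consecutive left-open subintervals of $(0,1]$ with lengths $y_{io}$. Let $o_i^\omega(q)$ be the choice whose interval contains $q$.

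**Algorithm 1** Rounding the relaxation (4).

1. Draw an independent vector $\theta^\omega$ from Lemma 7 for each $\omega$.
2. Set $a^0=1$. From the root down, set $\delta^\omega=a^\omega/(3L)$, and set $a^{\omega'}=\delta^\omega\theta_u^\omega$ for each child $\omega'$ of rank $u$.
3. Process the scenarios from the root down. An activity is *inherited* at $\omega$ if the parent's plan starts it before the disruption of $\omega$. It keeps its start and amount. For every other activity $i$:
   - Set $m_i^\omega=\bar m_i^\omega/\delta^\omega$.
   - Let $Q_i$ contain the $q\in\big(a^\omega-(3\ell(i)-1)\delta^\omega,\ a^\omega-(3\ell(i)-3)\delta^\omega\big]$ with $m(o_i^\omega(q))\le m_i^\omega$.
   - Let $\mu_i$ be the distribution of the $\omega$-rank of the moment of $o_i^\omega(q)$, for $q$ uniform in $Q_i$.
   - Find $s_i$ satisfying (5) for $\mu_i$ and $\theta^\omega$. If there is none, report failure.
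   - Among the $q\in Q_i$ that give rank $s_i$, choose $q_i$ with the earliest moment. Let $t_i^\omega$ be that moment.

By Markov's inequality, the choices that spend more than $m_i^\omega$ have mass at most $\delta^\omega$. Hence $Q_i$ has length at least $\delta^\omega$. Since (5) implies $\mu_i(s_i)>0$, the point $q_i$ exists, and $\delta^\omega<q_i\le a^\omega$.

**Lemma 8.** *If Algorithm 1 does not fail, it returns a policy such that, for every $\omega$,*

$$t_T^\omega\le\bar t^{\,\omega}/\delta^\omega\qquad\text{and}\qquad\sum_im_i^\omega\le4B/\delta^\omega.$$

*Proof of Lemma 8.* We first prove two statements by induction down the tree. Here mass refers to $y_i$ on $O^\omega$.

- (A) If $i$ is inherited at $\omega$, then mass at least $a^\omega$ lies on choices with $\nu\ne\omega$ that finish no earlier than $i$ does in our plan.
- (B) If $i$ is not inherited at $\omega$, then mass at least $a^\omega$ lies on choices with $\nu=\omega$.

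Both hold at the root, where nothing is inherited. Statement (B) implies that $o_i^\omega(q)$ has $\nu=\omega$ for all $q\le a^\omega$. In particular, our plan starts $i$ in $\omega$.

Let $\omega'$ be a child of rank $u$. There are three cases.

- Suppose $i$ is inherited at $\omega$. The choices in (A) remain in $O^{\omega'}$, and $a^{\omega'}\le a^\omega$. So (A) holds at $\omega'$.
- Suppose $i$ is not inherited at $\omega$ and $s_i\le u$. Then $i$ is inherited at $\omega'$. By (5), the $q\in Q_i$ with ranks in $[s_i,u]$ have total length at least $\delta^\omega\theta_u^\omega=a^{\omega'}$. Their choices lie in $O^{\omega'}$ and have $\nu=\omega$. They start no earlier than our plan and spend no more, so they finish no earlier. This gives (A).
- Suppose $i$ is not inherited at $\omega$ and $s_i>u$. The choices $o_i^\omega(q)$ with $q\le q_i$ all follow the disruption of $\omega'$. So $O^\omega\cap O^{\omega'}$ has mass at most $1-q_i$. By (4b), the choices with $\nu=\omega'$ have mass at least $q_i>a^{\omega'}$. This gives (B).

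Non-anticipativity follows, because inherited activities are unchanged and all others start after the disruption in both plans.

Next consider an arc $(i,k)$ under $\omega$. If $k$ is inherited, so is $i$, since durations are positive. Precedence then follows from the parent's plan.

Otherwise, let $f$ be our finish time for $i$. We claim that mass at least $q_k$ of $y_i$ finishes at or after $f$. If $i$ is inherited, this follows from (A). If not, take the choices $o_i^\omega(q)$ with $q\le q_i$ that spend at most $m_i^\omega$. They finish at or after $f$, and their mass is at least

$$q_i-\delta^\omega>a^\omega-3\ell(i)\delta^\omega\ge q_k,$$

because $\ell(k)\ge\ell(i)+1$. This proves the claim. By (4c), mass at least $q_k$ of $y_k$ starts at or after $f$. Hence $t_k^\omega\ge f$.

For the span, mass at least $\delta^\omega$ of $y_T$ starts no earlier than $t_T^\omega$. This follows from (A) if $T$ is inherited, and from $q_T>\delta^\omega$ otherwise. Thus $\delta^\omega t_T^\omega\le\bar t^{\,\omega}$.

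Finally, by (4d), the amounts set at a scenario $\nu$ total at most $3B/\delta^\nu$. Along the path to $\omega$, the value $\delta^\nu$ falls by a factor of at least $3L\ge6$ at each step. The sum is therefore at most $4B/\delta^\omega$. □

**Theorem 9.** *For every fixed $K\ge1$, a randomized algorithm finds in expected polynomial time a $\rho$-approximate policy for model (1), where*

$$\rho=16(3L)^{K+1}\kappa^K=L^{K+1}\,2^{O(K\sqrt{\log N})}.$$

*Proof of Theorem 9.* The distributions $\mu_i$ at $\omega$ depend only on the vectors drawn at proper ancestors of $\omega$. They are thus independent of $\theta^\omega$. By Lemma 7(b) and a union bound over at most $N^2$ pairs $(i,\omega)$, Algorithm 1 fails with probability at most $1/4$.

Let $\Psi=(3L)^{K+1}\kappa^K$. The number $1/\delta^\omega$ is a product of at most $K+1$ factors $3L$ and at most $K$ independent factors of the form $1/\theta_u^\nu$. Lemma 7(a) gives $\mathbb E[1/\delta^\omega]\le\Psi$. By Markov's inequality, each of the bounds

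$$\sum_\omega p^\omega\,\bar t^{\,\omega}/\delta^\omega\le4\Psi z_{LP},\qquad\sum_\omega p^\omega\,4B/\delta^\omega\le16\Psi B$$

fails with probability at most $1/4$.

So with probability at least $1/4$, the algorithm does not fail and both bounds hold. Lemma 8 then shows that the policy is $16\Psi$-approximate. We can check these conditions, and we repeat the algorithm until they hold. □

Theorems 5(a) and 9 give the following result.

**Corollary 10.** *Fix $K\ge2$ and $L_0\ge4$, and consider model (1) on networks of depth at most $L_0$. A $2^{O(\sqrt{\log N})}$-approximate policy can be found in randomized polynomial time. Under hypothesis (2), a $2^{(\log N)^{1/2-\varepsilon}}$-approximate policy cannot, for any $\varepsilon>0$.*

## 5 Conclusions

A second disruption allows a scenario to penalize a window of start times, with a different window for each activity. Coordinating these windows accounts for the ratio $2^{O(\sqrt{\log N})}$. Under hypothesis (2), the square root in this ratio is best possible and a polynomial loss in depth is necessary. Under the same hypothesis, the guarantee on expected spending cannot be extended to every scenario.

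These are worst-case results. The hard instances use large, precisely timed disruptions, and the lower bounds say nothing about a single disruption. We have not determined the best power of $L$, how the ratio must grow with $K$, or whether the lower bound can be sharpened to $2^{\Omega(\sqrt{\log N})}$. The algorithm also assumes one duration per activity and an explicit scenario tree. Arc-dependent durations, and distributions available only through sampling, remain open.
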